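# Reusing Macro-actions after Local Setbacks in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many macro-actions a region of a Markov decision process needs if the process is going to be revised only locally. The standard guarantee uses a number of macros exponential in the number of exits of the region. We show that the answer depends on the direction of the revision. For harmful revisions confined to an unknown area with $p$ entrances, roughly $(H/\varepsilon^2)^p\log n$ precomputed macros per region keep the hybrid MDP $\varepsilon$-optimal, however many exits the region has. Here $H$ is the effective horizon and $n$ is the number of states. For fixed $p$, the dependence on each of $H$, $\varepsilon$ and $\log n$ is optimal up to logarithmic factors in that quantity. If at most $p$ states change, we can also replan in time nearly logarithmic in $n$. In contrast, preparing for a single new reward can require exponentially many macros in the number of exits, and almost $n$ of them.

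## 1 Introduction

An agent that plans with Markov decision processes (MDPs) often faces a series of problems that differ in only a few places. Macro-actions [11] and region-based decompositions [3] allow work to be shared among such problems. In the model of Hauskrecht, Meuleau, Kaelbling, Dean and Boutilier [6], each region receives a set of local policies, or *macros*, off-line. When part of the MDP changes, one solves a *hybrid MDP* that represents the affected regions in full and the others by their macros.

The quality of this solution depends on the macros. The coverage technique of [6] provides a guarantee by generating one macro for each point in a grid of exit values, about $(H/\varepsilon)^d$ macros for a region with $d$ exits. Parr [10] searches the space of exit values adaptively, which can give much smaller sets but no polynomial worst-case bound. The analysis of Wen et al. [13] also relies on approximating the vector of exit values. These guarantees make no use of the locality of the revision. One can use it by enumerating the places where a change might occur, but for $p$ changed states this introduces a factor of $n^p$.

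In this paper, we determine what locality is worth. We single out revisions that we call *setbacks*, which include new penalties, traps, disabled actions and increased slippage. A small set of macros prepares a region for all local setbacks at once. No small set prepares it for all local improvements.

The closest earlier work concerns shortest paths. Weimann and Yuster [12] observed that $O(pL^p\log n)$ random subgraphs preserve replacement paths of at most $L\ge p$ edges under $p$ edge failures. Karthik and Parter [8] derandomized such coverings and proved a lower bound of order $(L/p)^p$; see also Bilò et al. [2]. We borrow the idea of simulating many failures at once. In an MDP, however, there is no short path to protect, since a policy may visit every state. The best policy may also pass through the damaged area many times, so that small errors in valuing it accumulate.

Section 2 defines setbacks. Section 3 constructs the macros and shows how to replan on-line. Section 4 gives lower bounds and treats favorable revisions.

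## 2 A Model of Local Setbacks

### 2.1 Markov Decision Processes

Let $M=\langle S,A,T,R\rangle$ be a finite MDP with $n\ge2$ states and discount factor $\beta\in[1/2,1)$. Put $H=1/(1-\beta)$. We scale rewards to lie in $[0,1-\beta]$, so values lie in $[0,1]$, and we take $0<\varepsilon\le1/2$. The Bellman operator is

$$BV(s)=\max_{a}\Big\{R(s,a)+\beta\sum_t T(s,a,t)V(t)\Big\}.$$

We repeatedly use the *comparison principle*: if $\Phi$ is a monotone contraction and $w\le\Phi w$, then $w$ lies below the fixed point of $\Phi$. This follows by iterating $\Phi$.

A function $w:S\to\mathbf R$ is a *subsolution* of $M$ if $w\le Bw$. Every subsolution is at most 1. Subtracting a positive constant from a subsolution, or taking the maximum of several, gives another subsolution.

### 2.2 Macro-actions and Hybrid MDPs

We use the model of [6]. The states are partitioned into regions $S_i$. For $D\subseteq S$, the *entrances* $EPer(D)$ are the states of $D$ reachable in one step from outside $D$. The *exits* $XPer(D)$ are the states outside $D$ reachable in one step from inside. Entrances of regions are called *peripheral*.

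A macro for $S_i$ is a policy $\pi:S_i\to A$, executed until the region is left. Given values $\sigma$ on the exits, let $Q_\pi(s,\sigma)$ be the expected discounted reward of executing $\pi$ from $s$ and collecting $\sigma$ on leaving. A macro *seeded by* $\sigma$ is an optimal policy of this local MDP. If $g$ is a subsolution and $\pi$ is seeded by $g$, comparison in the local MDP gives

$$g(s)\le Q_\pi(s,g)\qquad(s\in S_i).\tag{1}$$

A *revision on* $D$ is an MDP $\overline M=\langle S,A,\overline T,\overline R\rangle$, again with rewards in $[0,1-\beta]$, that agrees with $M$ at all states outside $D$. Write $\overline B$ and $\overline V$ for its Bellman operator and optimal value function.

Given macro sets $A_i$, the hybrid MDP *expands* each region that meets $D$. Its state space $S^\circ$ consists of the expanded regions and the states that are peripheral in $M$ or $\overline M$. Its Bellman operator is

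$$B^\circ V(s)=\begin{cases}\overline BV(s)&\text{if $s$ is in an expanded region,}\\ \max_{\pi\in A_i}Q_\pi(s,V)&\text{if $s$ is in any other region $S_i$.}\end{cases}$$

This is a monotone contraction, with fixed point $V^\circ\le\overline V$. The *loss* of the macro sets under the revision is $\max_{s\in S^\circ}(\overline V(s)-V^\circ(s))$.

### 2.3 Setbacks

Suppose a robot learns that the floor of one room has become slippery. Wherever it stands, it would be no worse off taking its next step on the old floor. This is the only property we need.

**Definition 1** *A revision on $D$ is a* setback *if $\overline V\le B\overline V$. Its* width *is $|EPer(D)|$.*

A setback results from any combination of lowering rewards, diverting probability to a *trap* (an absorbing state with zero reward), and replacing actions by random mixtures of the actions at the same state. Each of these can only lower the backup of $\overline V$, so $\overline V=\overline B\,\overline V\le B\overline V$.

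A change to $p$ states has width at most $p$. So does a change to a whole room with $p$ entrances, whatever its size.

## 3 Construction of Macro Sets for Setbacks

Turning $p$ of a region's $d$ exits into traps can produce $\binom dp$ widely separated vectors of exit values. A bound independent of $d$ therefore cannot come from approximating each vector by a seed. Instead, we approximate it from below by a *maximum* of seeds, and let the hybrid MDP choose among them at each entrance. Taking maxima in this way is familiar from generalized policy improvement [1].

**Theorem 1** *For every $M$, $p\ge1$ and $\varepsilon$, there is a set $\mathcal G$ of at most*

$$K=\Big(\frac{Cp^3H}{\varepsilon^2}\log\frac{pH}{\varepsilon}\Big)^{p}\log n$$

*subsolutions of $M$, where $C$ is an absolute constant, with the following property. For every partition into regions, the macros seeded by $\mathcal G$ have loss at most $\varepsilon$ under every setback of width at most $p$.*

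The proof deals first with the severity of the setback and then with its location.

### 3.1 Rounding Peripheral Values

Rounding a value by $\varepsilon$ can cost $\varepsilon$ on each of $H$ visits. We avoid this by applying a convex function to all values, which preserves subsolutions exactly.

**Lemma 1** *There is a set $\Lambda\subseteq[-\frac12,1]^p$ of size $\big(O(\frac p\varepsilon\log\frac{pH}\varepsilon)\big)^p$, depending only on $p,H,\varepsilon$, with the following property. For every setback and every set $Z$ of $q\le p$ states, there are $u\in\Lambda$, an ordering $z_1,\dots,z_q$ of $Z$, and a subsolution $w$ of both $M$ and $\overline M$ such that*

$$w\ge\overline V-\varepsilon/2\qquad\text{and}\qquad w(z_k)=u_k\quad(k\le q).$$

**Proof.** Let $\gamma=(1+\varepsilon/4)^{1/p}$, and let $\eta$ be the largest integer power of $\gamma$ not exceeding $\varepsilon/(8pH)$. Let $\Gamma$ be the set of integer powers of $\gamma$ in $[\eta,\gamma^p]$, so $|\Gamma|=O(\frac p\varepsilon\log\frac{pH}\varepsilon)$. For each $(\Delta_1,\dots,\Delta_p)\in\Gamma^p$, put into $\Lambda$ the vector

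$$u_k=\max\{-\tfrac12,\ 1-p\eta H-(\Delta_1+\dots+\Delta_k)\}.$$

Given a setback, order $Z$ so that the values $v_k=\overline V(z_k)$ are nonincreasing, and set $v_0=1$. Choose $\lambda_k\in[\gamma^{p-k},\gamma^{p-k+1})$ so that $\lambda_k(v_{k-1}-v_k)$ is zero or an integer power of $\gamma$.

Let $\phi$ be the continuous function on $[0,1]$ with $\phi(1)=1$, slope $\lambda_k$ on $[v_k,v_{k-1}]$, and slope 1 on $[0,v_q]$. Its slopes lie in $[1,1+\varepsilon/4]$ and are nondecreasing from left to right. Thus $\phi$ is increasing and convex, and $x-\varepsilon/4\le\phi(x)\le x$.

For any $s$, Definition 1 provides an action $a$ with

$$\overline V(s)\le(1-\beta)\cdot HR(s,a)+\sum_t\beta T(s,a,t)\overline V(t).$$

The right side is a convex combination of numbers in $[0,1]$. Jensen's inequality and $\phi(x)\le x$ give

$$\phi(\overline V(s))\le R(s,a)+\beta\sum_tT(s,a,t)\phi(\overline V(t)).$$

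Hence $\phi\circ\overline V$ is a subsolution of $M$. The same argument applies to $\overline M$.

It remains to deal with very small gaps. Set $\Delta_k=\max\{\eta,\lambda_k(v_{k-1}-v_k)\}\in\Gamma$ for $k\le q$, and $\Delta_k=\eta$ for $k>q$. Define $w_0(z_k)=1-(\Delta_1+\dots+\Delta_k)$, and $w_0=\phi\circ\overline V$ outside $Z$. Then

$$\phi\circ\overline V-p\eta\le w_0\le\phi\circ\overline V,$$

so $Bw_0\ge w_0-p\eta$. The function $w=w_0-p\eta H$ therefore satisfies

$$Bw\ge w_0-p\eta(1+\beta H)=w,$$

and likewise $\overline Bw\ge w$. Finally, $w\ge\overline V-\varepsilon/4-2p\eta H\ge\overline V-\varepsilon/2$. In particular $w>-\frac12$, so $w(z_k)=u_k$. ∎

### 3.2 Seed Generation using Random Caps

For a *cap* $\kappa:S\to\mathbf R\cup\{\infty\}$, let $V_\kappa$ be the fixed point of the monotone contraction $V\mapsto\min\{\kappa,BV\}$. By comparison, $V_\kappa$ is the largest subsolution below $\kappa$.

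We generate seeds by capping a random set of states. Intuitively, a seed is useful if its caps include the real setback and its other caps are seldom encountered.

**Lemma 2** *Let $u\in[-\frac12,1]^p$, $\delta=\varepsilon/2$ and $\rho=\delta/(4(p+1)H)$. There is a set $\mathcal G_u$ of at most $\lceil2(p/\rho)^p\ln(4n^{p+1})\rceil$ subsolutions of $M$ with the following property. Suppose $z_1,\dots,z_q$ are distinct, $q\le p$, and $w$ is a subsolution with $w(z_k)\le u_k$ for all $k\le q$. Then for every $s\in S$, some $g\in\mathcal G_u$ satisfies*

$$g(z_k)\le u_k-\delta\quad(k\le q)\qquad\text{and}\qquad g(s)\ge w(s)-\delta.$$

**Proof.** Independently for each state, assign each label $k\in\{1,\dots,p\}$ with probability $\rho/p$, and no label with probability $1-\rho$. Let $\kappa$ be $u_k-\delta$ at states labeled $k$, and $\infty$ at unlabeled states. The members of $\mathcal G_u$ are independent samples of $V_\kappa$.

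Fix $z_1,\dots,z_q$ and $s$, and write $Z=\{z_1,\dots,z_q\}$. It suffices to treat the largest subsolution $w$ with $w(z_k)\le u_k$. This leaves at most $2n^{p+1}$ cases in all.

Let $\pi$ be a policy that is greedy for $w$ in $M$. Call a labeled state outside $Z$ *stray*. For a trajectory $s^0=x,s^1,\dots$ under $\pi$, let $\tau$ be the first time $t\ge1$ with $s^t\in Z$. With $\beta^\infty=0$, define

$$h(x)=E_x\,\beta^\tau,\qquad \mu(x)=E_x\sum_{t<\tau}\beta^t\,\mathbf 1[s^t\text{ is stray}].$$

The policy $\pi$ does not depend on the labels. Hence the mean of $\mu(x)$ over the labels is at most $\rho\,E_x\sum_{t<\tau}\beta^t=\rho H(1-h(x))$. By Markov's inequality, the condition

$$\delta h(x)+2\mu(x)\le\delta\tag{2}$$

fails with probability at most $2\rho H/\delta=1/(2(p+1))$. So with probability at least $1/2$, it holds for all $x\in Z\cup\{s\}$. Independently, with probability at least $(\rho/p)^p$, every $z_k$ has label $k$.

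Suppose both events occur. Define $e=\delta$ on $Z$ and $e=\delta h+2\mu$ outside $Z$. Conditioning on the first step gives, for every $x$,

$$\delta h(x)+2\mu(x)=2\cdot\mathbf 1[x\text{ is stray}]+\beta\sum_tT(x,\pi(x),t)e(t).$$

The left side equals $e(x)$ outside $Z$, and is at most $e(x)$ on $Z$ by (2). Thus $e(x)\ge\beta\sum_tT(x,\pi(x),t)e(t)$ everywhere. Since $\pi$ is greedy for the subsolution $w$, it follows that $w-e$ is a subsolution.

Moreover $w-e\le\kappa$. At $z_k$ it is at most $u_k-\delta$. At a stray state $e\ge2$, so it is at most $-1$. Hence $V_\kappa\ge w-e$. As $e(s)\le\delta$, the function $g=V_\kappa$ has the required properties.

Each sample thus settles a given case with probability at least $\frac12(\rho/p)^p$. By a union bound, the stated number of samples settles every case with probability at least $1/2$. ∎

Each seed can be computed by solving at most $n+1$ ordinary MDPs. Freeze the labeled states at their caps and solve for the remaining values $V$. Release every frozen state with $BV<\kappa$, and repeat. The values never increase, so they stay below $\kappa$. When nothing is released, $V=\min\{\kappa,BV\}$.

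### 3.3 Quality of the Hybrid Solution

**Proof of Theorem 1.** Let $\mathcal G=\bigcup_{u\in\Lambda}\mathcal G_u$, which has the stated size. Given a setback on $D$, choose any $Z$ with $EPer(D)\subseteq Z\subseteq D$ and $|Z|\le p$. Take $u$ and $w$ from Lemma 1 and put $f=w-\varepsilon/2$. Then $f\le\overline Bf$ and $f\ge\overline V-\varepsilon$. Let

$$\mathcal G'=\{g\in\mathcal G: g\le f\text{ on }Z\}.$$

By Lemma 2, $\max_{g\in\mathcal G'}g\ge f$ at every state.

Define $F=f$ on $D$ and $F=\max_{g\in\mathcal G'}g$ outside $D$. Then $F\ge f$ everywhere. Also, each $g\in\mathcal G'$ satisfies $g\le F$ on $Z\cup(S-D)$, a set containing every successor of every state outside $D$.

We check that $F(s)\le B^\circ F(s)$ for $s\in S^\circ$. If $s\in D$, then

$$F(s)=f(s)\le\overline Bf(s)\le\overline BF(s).$$

Otherwise, choose $g\in\mathcal G'$ with $F(s)=g(s)$. If the region of $s$ is expanded, then

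$$g(s)\le Bg(s)\le BF(s)=\overline BF(s).$$

If it is not expanded, let $\pi$ be its macro seeded by $g$. By (1),

$$g(s)\le Q_\pi(s,g)\le Q_\pi(s,F).$$

Comparison now gives $V^\circ\ge F\ge\overline V-\varepsilon$. ∎

### 3.4 On-line Response

When few states change, the stored seeds let us avoid even the solution of the hybrid MDP.

**Corollary 1** *Consider a setback on $D$ with $|D|\le p$, having $b$ nonzero transition probabilities at the states of $D$. In $O(bK\log K)$ arithmetic operations we can select $\mathcal C\subseteq\mathcal G$ such that $F=\max_{g\in\mathcal C}g$ satisfies $\overline V-\varepsilon\le F\le\overline V$. Any policy greedy for $F$ in $\overline M$ is $\varepsilon$-optimal at every state.*

**Proof.** Start with $\mathcal C=\mathcal G$. While some $z\in D$ has $F(z)>\overline BF(z)$, delete a seed attaining the maximum at $z$.

Take $f$ and $\mathcal G'$ from the previous proof, with $Z=D$. As long as $\mathcal G'\subseteq\mathcal C$ we have $F\ge f$, and so $\overline BF(z)\ge f(z)\ge g(z)$ for all $g\in\mathcal G'$ and $z\in D$. No member of $\mathcal G'$ is therefore ever deleted.

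At termination $F\le\overline BF$ on $D$. The same holds outside $D$, since $F$ is a subsolution of $M$. By comparison, a greedy policy has value at least $F\ge f\ge\overline V-\varepsilon$.

For the running time, sort the seeds by their values at each of the $O(b)$ states in $D$ or following it. Each deletion then takes amortized time $O(b)$. ∎

Afterwards, evaluating $F$ at any state takes $O(K)$ operations.

### 3.5 Bounds Independent of the Number of States

The factor $\log n$ can be removed if a region has few entrances. It can also be removed for changes in penalties if quality is averaged over peripheral states, as in the experiments of [6].

A *location penalty* is a function $c:S\to[0,\infty)$, subtracted from the reward on every visit.

**Theorem 2** *Fix a partition into regions.*

*(a) With $|EPer(S_i)|\binom{\lfloor pH^2/\varepsilon\rfloor+p}{p}$ macros for each region $S_i$, the loss can be kept at most $\varepsilon$ under all setbacks of width at most $p$ that create no new entrances of regions.*

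*(b) Let $\nu$ be a distribution on peripheral states. With $\binom{\lfloor p/\varepsilon\rfloor+p}{p}$ macros per region, the $\nu$-average of $\overline V-V^\circ$ can be kept at most $\varepsilon$ under all revisions that consist of location penalties at $p$ or fewer states.*

The bound in (b) involves nothing about the MDP, not even its horizon. The proof uses the method of representative families [9, 4]. It rests on the skew version of Bollobás's theorem [5, 7]: if sets $X_1,\dots,X_m$ of size at most $r$ and $Y_1,\dots,Y_m$ of size at most $p$ satisfy $X_i\cap Y_i=\emptyset$ for all $i$ and $X_i\cap Y_j\ne\emptyset$ for all $i<j$, then $m\le\binom{r+p}p$.

**Lemma 3** *For every initial distribution $\nu$ and $\eta>0$, there is a set of at most $\binom{\lfloor H/\eta\rfloor+p}p$ policies such that, under any location penalty $c$ on at most $p$ states, one of them is within $\eta\sum_sc(s)$ of optimal from $\nu$.*

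**Proof.** For a stationary deterministic policy $\pi$, let $J_\pi$ be its unpenalized value and $o_\pi(s)$ its expected discounted number of visits to $s$. Its penalized value is $J_\pi-\sum_sc(s)o_\pi(s)$. Since $\sum_so_\pi(s)=H$, the set

$$X_\pi=\{(s,j): j\in\mathbf Z,\ 1\le j\le o_\pi(s)/\eta\}$$

has at most $H/\eta$ elements.

Examine the policies in order of decreasing $J_\pi$. Keep $\pi$ if some set of at most $p$ elements misses $X_\pi$ and meets $X_{\pi'}$ for every $\pi'$ kept so far. The theorem above bounds the number kept.

Suppose $\pi$ is optimal under $c$ and was not kept. The set $\{(s,\lfloor o_\pi(s)/\eta\rfloor+1):c(s)>0\}$ misses $X_\pi$, so it also misses $X_{\pi'}$ for some $\pi'$ kept earlier. Then $J_{\pi'}\ge J_\pi$, and $o_{\pi'}(s)<o_\pi(s)+\eta$ wherever $c(s)>0$. ∎

**Proof of Theorem 2.** In (b), revised rewards are nonnegative, so $c\le1/H$. Apply Lemma 3 with $\eta=\varepsilon H/p$ and restrict its policies to the regions. The hybrid MDP can follow any of these policies.

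For (a), apply the lemma from each entrance $x$ of $S_i$ with $\eta=\varepsilon/(pH)$, and restrict the policies to $S_i$.

Given a setback, let $Z=EPer(D)$, and let $W$ be the largest subsolution of $M$ with $W\le\overline V$ on $Z$. Since $\overline V$ is such a subsolution, $W\ge\overline V$, with equality on $Z$. Outside $D$ the two functions satisfy the same Bellman equation with the same values on $Z$, so they agree there too.

The function $W$ is the optimal value of $M$ under the location penalty $c=BW-W$. This penalty lies in $[0,1]$ and vanishes outside $Z$. Hence one of the policies chosen for $x$ has penalized value $W_\pi(x)\ge W(x)-\varepsilon/H$. If $S_i$ is not expanded, then

$$Q_\pi(x,\overline V)=Q_\pi(x,W)\ge Q_\pi(x,W_\pi)=W_\pi(x)\ge\overline V(x)-\varepsilon/H.$$

Thus $B^\circ(\overline V-\varepsilon)\ge\overline V-\varepsilon/H-\beta\varepsilon=\overline V-\varepsilon$, and comparison finishes the proof. ∎

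## 4 Limits on the Reuse of Macros

### 4.1 Lower Bounds for Setbacks

The following bounds apply to arbitrary macros, whether or not they are generated from seeds.

**Theorem 3** *Fix $p\ge1$. There are $c_p,\varepsilon_p>0$ such that, for all $\beta\in[1/2,1)$ and $\varepsilon\le\varepsilon_p$, each of the following numbers of macros is needed by some region of some MDP to keep the loss at most $\varepsilon$ under all setbacks of width at most $p$:*

- *(a) $c_p(H/\varepsilon)^p$;*
- *(b) $c_p\big(\varepsilon^2\log(1/\varepsilon)\big)^{-p}$;*
- *(c) $c_p\big(H/(\varepsilon^2\log(1/\varepsilon))\big)^{p-1}$;*
- *(d) $c_p\log n/\log\log n$, for infinitely many $n$.*

*In (a)–(c), $n$ is polynomial in $H/\varepsilon$.*

**Proof.** All four examples have the same form. The first region consists of entrances and *junctions*. An entrance leads to a random junction, and a junction offers a choice of two exits. The second region contains the exits, a hub and a trap. Each exit leads to the trap with a probability called its *risk*, and otherwise to the hub. At the hub the agent chooses an entrance. Every state except the trap pays $1-\beta$.

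Raising the risks of $p$ exits is a setback of width at most $p$, and leaves the first region unexpanded. Let $\lambda$ be the expected risk of the exit that a macro reaches from an entrance $x$. We use two variants.

In the *single-pass* variant the agent may also remain at the hub. The value at $x$ is then $1-\beta^3\lambda$, so an excess risk of $\Delta$ loses at least $\Delta/8$.

In the *loop* variant the hub leads only to $x$. The value at $x$ is then $1-L(\lambda)$, where

$$L(\lambda)=\frac{\beta^3\lambda}{1-\beta^4+\beta^4\lambda}.$$

This function is increasing. Since $1/H\le1-\beta^4\le4/H$,

$$L'(\lambda)\ge\frac{\beta^3}{4(1-\beta^4)}\ge\frac H{128}\qquad(\lambda\le1/H).\tag{3}$$

*(a)* Use the loop variant, with one entrance leading uniformly to $N=\lfloor H/(512\varepsilon)\rfloor$ junctions. Junction $j$ offers its own exit, *door* $j$, of risk 0, and a bypass of risk $1/2$. A setback raises the risks of $p$ doors to 1.

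The best macro bypasses exactly these doors and has $\lambda=p/(2N)$. Every other macro has $\lambda\ge(p+1)/(2N)$. For small $\varepsilon$ we have $(p+1)/(2N)\le1/H$, so by (3) every other macro loses at least $H/(256N)>\varepsilon$. Hence $\binom Np$ macros are needed.

*(b)* Use the single-pass variant with $N=\lfloor1/(128\varepsilon)\rfloor$ doors of risk 0. Let $\ell$ be the largest integer with $p\ell2^\ell\le N$. For each door $j$ and each

$$\theta\in\{\tfrac14\}\cup\{\tfrac12+i2^{-\ell-1}:0<i<2^\ell\},$$

junction $(j,\theta)$ offers door $j$ and a bypass of risk $\theta$.

A setback $\omega$ selects $p$ doors and gives each a risk $\frac12+(2i+1)2^{-\ell-2}$, with its own index $0\le i<2^\ell$. Binary search identifies such a risk by comparing it with $\ell$ of the thresholds $\theta$.

For each $\omega$ we include an entrance $x_\omega$. It leads to every junction $(j,\frac14)$ with probability $1/(2N)$. It leads to each of the $p\ell$ junctions used in the binary searches for $\omega$ with probability $1/(2p\ell)$.

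Under $\omega$, choosing the riskier exit at any of these junctions adds at least $1/(8N)$ to $\lambda$, and so loses at least $1/(64N)>\varepsilon$. Some macro must therefore choose correctly at all of them. This macro determines $\omega$: its choices at the junctions $(j,\frac14)$ reveal the damaged doors, and its other choices answer the successive comparisons of each search. Hence $\binom Np2^{p\ell}$ macros are needed, and $2^\ell=\Omega(N/\log N)$.

*(c)* Assume $q=p-1\ge1$. Repeat (b) with $q$ damaged doors, $N=\lfloor H/(2048\varepsilon)\rfloor$, and $\ell$ maximal subject to $q\ell2^\ell\le N/H$. Reduce the probability of each search junction to $1/(2q\ell H)$, and send the remaining probability to a junction whose exits are always riskless. Remove the option of remaining at the hub, and let $\omega$ also restrict the hub to $x_\omega$.

This is a setback of width at most $p$, and it produces the loop variant. The best macro has $\lambda\le q/(8N)+1/(2H)$, and a wrong choice adds at least $1/(8N)$. For small $\varepsilon$ these two quantities sum to at most $1/H$. By (3), a wrong choice loses at least $H/(1024N)>\varepsilon$. As in (b), $\binom Nq2^{q\ell}$ macros are needed.

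*(d)* Use the single-pass variant with $\varepsilon\le1/64$ and $4^k$ doors of risk 0. For each pair of doors there is a junction $\{i,j\}$ offering both. Let $\ell=\lceil32\ln(2k)\rceil$. For each door $i$ and each sequence $j_1,\dots,j_\ell$ of other doors, include an entrance that leads to $\{i,j_t\}$ with $t$ uniform. Setback $i$ raises the risk of door $i$ to 1, and the optimal risk remains 0.

Suppose $m\le k$ macros suffice. Fix $i$ and a distribution on the other doors $j$. We claim that some macro chooses $i$ at $\{i,j\}$ with probability at most $1/4$. If not, draw a sequence of $\ell$ doors from this distribution. By Hoeffding's inequality, any given macro has $\lambda\le1/8$ at the resulting entrance with probability at most $e^{-\ell/32}\le1/(2k)$. At some entrance, then, every macro has $\lambda>1/8$ and loses more than $\varepsilon$. This proves the claim.

By the minimax theorem there is a distribution $\alpha_i$ on the macros that, for every $j\neq i$, chooses $i$ at $\{i,j\}$ with probability at most $1/4$. Under $\alpha_j$ the same event has probability at least $3/4$, so $\|\alpha_i-\alpha_j\|_1\ge1$.

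The open $\ell_1$-balls of radius $1/2$ about the $\alpha_i$ are thus disjoint, and they lie in a ball of radius $3/2$ in $\mathbf R^m$. Comparing volumes gives $4^k\le3^m$, a contradiction. So more than $k$ macros are needed, while $\log n=\Theta(k\log k)$. ∎

### 4.2 Favorable Revisions

Intuitively, a setback matters only where a good policy was likely to go. A new reward can matter wherever any policy could go. For this reason locality alone is not enough.

**Theorem 4** *Let $\varepsilon<1/16$. For every $k\ge1$ there is an MDP with $n=2^k+3k+2$ states, and a region with $2k$ exits, that needs $2^{(1-\mathrm{ent}(8\varepsilon))k}$ macros to keep the loss at most $\varepsilon$ when the reward at a single state is raised. Here $\mathrm{ent}$ is the binary entropy function.*

**Proof.** All rewards are initially zero. An outside state leads to the entrance of the region, which leads uniformly to one of $k$ junctions. Junction $i$ offers the exits $(i,0)$ and $(i,1)$. From exit $(i,b)$ the agent may move to any absorbing state $y\in\{0,1\}^k$ with $y_i=b$.

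A revision gives one such $y$ the reward $1-\beta$. A macro amounts to a string in $\{0,1\}^k$, and its loss at the entrance is $\beta^3/k$ times its Hamming distance from $y$. The balls of radius $8\varepsilon k$ about the macros must therefore cover the cube. Each contains at most $2^{\mathrm{ent}(8\varepsilon)k}$ strings. ∎

The exponent of $n$ tends to 1 as $\varepsilon\to0$, and it cannot exceed 1. Indeed, give a state $y$ an extra action that stays at $y$ and pays $1-\beta$. Every revision at $y$ is a setback for this enlarged MDP. Applying Theorem 1 once for each $y$, with $p=1$, handles all single-state revisions with $nK$ macros.

## 5 Conclusions

We have shown that the cost of preparing macros for local change depends on whether the change is harmful. For setbacks, the exponent in the number of macros is governed by the width of the damaged area rather than by the number of exits, and the size of the MDP enters only logarithmically. For a single new reward, nearly one macro per possible location can be necessary.

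These are worst-case results with large constants, and they improve on coverage mainly when regions have many more exits than the revision has entrances. Theorem 3 settles the exponents of $H$ and $\varepsilon$ separately. For their joint dependence it leaves the power of $H/\varepsilon^2$ between $p-1$ and $p$. We also do not know whether the factor $H^{2p}$ in Theorem 2(a) can be reduced to $H^p$ without reintroducing a dependence on $n$.
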